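# The Lexicographic Solution of a Convex Parametric Quadratic Program Can Be Computed in Output-Linear Time and Polynomial Space

Claude

*Autonomous unpublished manuscript*

***Abstract*— We show that the K full-dimensional regions of the lexicographic primal-dual solution of a convex parametric quadratic program can be listed in time K·poly(L) and space poly(L), where L is the length of the rational input. Parameters may enter both the linear cost and the right-hand side. Strict convexity, general position and the facet-to-facet property are not assumed. The bounds extend to parametric linear complementarity problems with sufficient matrices, if solving one non-parametric instance counts as a single step. The proof shows that facets assemble into convex walls, and that the facets on either side of a wall meet face to face. Hence one step across each facet and one step past each of its own facets suffice. A small linear program shows that the first kind of step alone can miss a region.**

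***Index Terms*— Parametric programming. Linear complementarity. Degeneracy. Output-sensitive algorithms. Explicit model predictive control.**

## I. Introduction

An explicit model predictive controller is obtained by listing the regions on which the solution of a parametric quadratic program (pQP) is affine [2]. There may be exponentially many regions. The natural goal is therefore an algorithm that misses none of them and spends polynomial time on each.

The methods of [3] and [4] find one neighbor for each facet of a known region. This is evidently enough if adjacent regions always share a whole facet. Spjøtvold, Kerrigan, Jones, Tøndel and Johansen [1] showed that this *facet-to-facet property* can fail, even for a strictly convex pQP. They guaranteed completeness by running the algorithm of [2], which makes artificial cuts, in a thin slab beyond each doubtful facet. Patrinos and Sarimveis [5] later used graphical derivatives to identify all neighbors along a facet.

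The closest complexity result is due to Columbano, Fukuda and Jones [7], who build on [6]. They treat parametric linear complementarity problems (pLCPs) with sufficient matrices, which include convex pQPs. Their running time is linear in the number of regions when the problem is in general position. Otherwise they perturb the problem lexicographically, and the bound counts the regions of the *perturbed* problem, including those that collapse when the perturbation is removed. The method of [8] also passes through lower-dimensional regions. Both methods store what they have visited. Linear programs with parameters in only the cost or only the right-hand side are better understood: lexicographic perturbation gives a facet-to-facet solution [9], and reverse search avoids the storage [10].

We remove both the general position assumption and the storage for all sufficient pLCPs. Let K be the number of regions of the lexicographic solution that are full-dimensional in the *unperturbed* problem. We give two algorithms that take K·poly(L) steps, where a call to a non-parametric solver counts as one step. The first has polynomial delay, and the second uses polynomial space. For convex pQPs the solver is itself polynomial, so these are ordinary time bounds. If the primal-dual solution is unique for almost every parameter, no explicit primal-dual solution has fewer than K pieces.

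Section III shows that the methods of [1], [2], [7] and [8] can need exponentially more steps than there are regions. Section IV proves the structure theorem on which both algorithms rest. Sections V and VI give the algorithms.

We borrow the lexicographic rule from [6], [7], [9], the use of maximal supports from optimal partition analysis [12], and reverse search from [11]. Ray shooting was used to define a search tree for hyperplane arrangements in [18].

## II. Preliminaries

A *ridge* of a polytope is a facet of one of its facets. The support of a vector is denoted by $\operatorname{supp}$. For a matrix $A$, $A_J$ is the submatrix of columns indexed by $J$, and $\operatorname{cone}(A)$ is the cone generated by the columns.

Let $M\in\mathbb{Q}^{n\times n}$ and $A:=[\,I\ \ {-M}\,]$. For $i\in\{1,\dots,2n\}$, let $\bar i:=i\pm n$ be the complementary index. The problem $\mathrm{LCP}(y)$ asks for $x=(w,z)\in\mathbb{R}^{2n}$ such that

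$$Ax=y,\qquad x\ge 0,\qquad x_i x_{\bar i}=0\ \text{ for all } i. \tag{1}$$

The pLCP asks for a solution of (1) with $y=y(\theta):=q+Q\theta$, as a function of $\theta\in\Theta\subset\mathbb{R}^s$.

A matrix $M$ is *column sufficient* if $z_i(Mz)_i\le0$ for all $i$ implies $z_i(Mz)_i=0$ for all $i$. It is *sufficient* if $M$ and $M^T$ are both column sufficient. Positive semidefinite matrices, symmetric or not, are sufficient.

**Theorem 1 (Known properties):** Let $M$ be sufficient.

1. $\mathrm{LCP}(y)$ has a solution if and only if $y\in\operatorname{cone}(A)$ [13].
2. There is a $\kappa\ge0$ such that every $d$ with $Ad=0$ satisfies [14]
$$\sum_{i=1}^n d_i d_{\bar i}\ \ge\ -4\kappa\sum_{i=1}^n\max\{0,\,d_i d_{\bar i}\}. \tag{2}$$
3. If $M$ is positive semidefinite, then (1) can be solved exactly in polynomial time [15].

The convex pQP

$$\min_{\xi}\left\{\tfrac12\xi^TH\xi+(c+F\theta)^T\xi \ \middle|\ G\xi\le b+S\theta,\ \xi\ge0\right\},\qquad H=H^T\succeq0, \tag{3}$$

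has optimality conditions of the form (1), with

$$M=\begin{bmatrix}H&G^T\\-G&0\end{bmatrix},\qquad y(\theta)=\begin{bmatrix}c+F\theta\\ b+S\theta\end{bmatrix}.$$

The problem studied in [1] is

$$\min_{\xi}\left\{\tfrac12\xi^TH\xi\ \middle|\ G\xi\le b+S\theta\right\},\qquad H=H^T\succ0. \tag{4}$$

It gives $M=GH^{-1}G^T$ and $y(\theta)=b+S\theta$, with minimizer $\xi=-H^{-1}G^Tz$. In both cases $M$ is positive semidefinite.

**Assumption 1:** The matrix $M$ is sufficient, and $\Theta$ is a polytope given by $r$ inequalities. All data are rational, with total encoding length $L$. The polytope of feasible parameters $\Theta^*:=\{\theta\in\Theta\mid y(\theta)\in\operatorname{cone}(A)\}$ is full-dimensional.

No inequality description of $\Theta^*$ is needed. We write $m:=n+r$.

We use standard size estimates [16]. A projection of a polytope with a description of polynomial length has vertices and facet inequalities of polynomial length. Also, a nonzero rational polynomial in $\delta$ of polynomial length has the sign of its lowest-order term for $0<\delta\le2^{-\mathrm{poly}(L)}$. Every "small" number below can therefore be taken to be an explicit rational. Such choices are nested only a bounded number of times, so all lengths remain polynomial.

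An index set is *complementary* if it contains no pair $\{i,\bar i\}$. A *basis* is a complementary set $B$ of size $n$ with $A_B$ invertible. Let $x^B(y)$ be the solution of $Ax=y$ supported in $B$, and define

$$R_B:=\{\theta\in\Theta\mid x^B(y(\theta))\ge0\}.$$

Fix $\eta:=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ with $\varepsilon>0$ small, so that $\eta$ lies on no hyperplane spanned by columns of $A$.

**Definition 1 (Lexicographic solution):** A basis $B$ is *selected* if $R_B$ is full-dimensional and $x_i^B(\eta)>0$ for every $i\in B$ such that $x_i^B(y(\cdot))$ vanishes identically. The sets $R_B$ of the selected bases are the *regions*, and $K$ is their number. The *lexicographic solution* on $R_B$ is $x^B(y(\theta))$.

Each region has at most $m$ facets. Two regions are *adjacent* if their intersection has dimension $s-1$. A facet is *inner* if its affine hull meets $\operatorname{int}\Theta^*$.

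**Definition 2 (Probe):** A *probe* consists of a point $p$ and linearly independent vectors $d_1,\dots,d_s$. It returns the region that contains $p+\delta d_1+\dots+\delta^sd_s$ for all small $\delta>0$, if there is one.

**Lemma 1:** The regions have disjoint interiors, and their union is $\Theta^*$. A probe of polynomial length can be evaluated in polynomial time with one call to a solver for (1).

*Proof:* If $x$ and $x'$ both solve $\mathrm{LCP}(y)$, then all products in (2) are nonpositive for $d=x-x'$. They must therefore vanish, which gives

$$x_i\,x'_{\bar i}=0\quad\text{for all } i. \tag{5}$$

Call $\theta\in\operatorname{int}\Theta$ *generic* if every hyperplane that is spanned by columns of $A$ and contains $y(\theta)$ also contains $y(\mathbb{R}^s)$. Let $\theta\in\Theta^*$ be generic and let $t>0$ be small. Then $y(\theta)+t\eta$ lies in $\operatorname{cone}(A)$ and on no hyperplane spanned by columns. Hence a solution exists, and the support of every solution is a basis. By (5), there is only one such basis.

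A basis $B$ is feasible for $y(\theta)+t\eta$ exactly when each $i\in B$ satisfies either $x_i^B(y(\theta))>0$, or $x_i^B(y(\theta))=0$ and $x^B_i(\eta)>0$. By genericity, this says that $B$ is selected and $\theta\in R_B$. Thus every generic point of $\Theta^*$ lies in exactly one region, and the first claim follows by density.

The point defined by a probe is either outside $\Theta^*$, which an LP detects, or generic. In the second case we solve $\mathrm{LCP}(y(\theta)+t\eta)$. ∎

**Remark 1 (What K counts):** The affine function $x^B(y(\cdot))$ determines $R_B$, so different regions carry different functions. If (1) has a unique solution for almost every $\theta\in\Theta^*$, then $K$ is exactly the number of its affine pieces. In particular, suppose that the active constraints of (4) are linearly independent on every full-dimensional critical region. Then our regions are the closures of the full-dimensional critical regions of [1], whatever degeneracy occurs on their boundaries.

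In general, $K$ cannot be replaced in our bounds by the number of affine pieces of the primal minimizer unless P = NP. Indeed, the minimizer of $\frac12\|\xi\|^2-(\theta,1)^T\xi$ subject to $(v_k,1)^T\xi\le0$ for all $k$ is zero exactly when $\theta\in\operatorname{conv}\{v_k\}$. Deciding whether this holds on all of $\Theta$ is coNP-complete [17]. An algorithm with the stronger bound would decide it within the time allowed for one piece.

## III. Limits of existing exploration strategies

### A. One step per facet

In [1], an unexplored region is illustrated by a sketch. The next example produces one from a linear program.

**Example 1:** Consider

$$\min_{\xi\in\mathbb{R}}\{\,|\xi|-\theta_1\xi \ \mid\ |\xi+\theta_2|\le1\,\},\qquad \Theta=[-5,5]^2.$$

Write $\xi=z_1-z_3$, and let $z_2,z_4$ be the multipliers of the two constraints. With indices taken modulo 4, the equations in (1) are

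$$w_i=y_i+z_{i+1}-z_{i-1},\qquad y=(1-\theta_1,\ 1-\theta_2,\ 1+\theta_1,\ 1+\theta_2).$$

The solution $z=0$ is valid on $R_0=[-1,1]^2$. For $i=1,\dots,4$, the basic solution

$$z_i=y_{i+1},\qquad z_{i+1}=-y_i,\qquad w_{i+2}=w_{i+3}=2$$

is valid on $R_i=\{\theta\in\Theta\mid y_i\le0\le y_{i+1}\}$. Thus $R_1=[1,5]\times[-5,1]$, and $R_2,R_3,R_4$ are its rotations by right angles.

The inner facets of $R_1$ have midpoints $(1,-2)$ and $(3,1)$. Small steps across these points lead to $R_4$ and $R_2$. By symmetry, an exploration that starts outside $R_0$ and steps across facet midpoints never finds $R_0$.

### B. Artificial cuts

**Example 2:** For $\theta=(\theta_0,\dots,\theta_k)\in[-1,1]\times[0,1]^k$, minimize $\frac12\xi^2$ subject to

$$\xi\ge\theta_0,\qquad 2\xi\ge\theta_0,\qquad \xi\ge2\theta_0-\theta_i\quad(i=1,\dots,k).$$

There are $k+2$ regions. Where $\min_{i\ge1}\theta_i<\theta_0$, the region is determined by the index attaining the minimum.

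Suppose an open convex subset of $\Theta$ contains such a point at which exactly $j$ indices tie. We claim that cutting it recursively by hyperplanes, until each piece lies in one region, produces at least $2^{j-1}$ pieces. This is a version of the classical decision-tree bound for finding a minimum, and we prove it by induction on the number of cuts.

For $j\ge2$ a cut is needed. If the first cut does not contain the subspace on which the $j$ coordinates agree, one open side still contains a $j$-fold tie. Otherwise its normal is supported on those coordinates and sums to zero, so it has a positive and a negative entry. Slightly increasing either corresponding coordinate gives a $(j-1)$-fold tie, one on each side. This proves the claim.

The algorithm of [2] cuts in this way and solves one QP per piece, so it solves at least $2^{k-1}$ QPs. So does the algorithm of [1]. The facet $\theta_0=0$ of the unconstrained region has coinciding inequalities, which triggers a search of a slab $0\le\theta_0\le\epsilon$. However thin the slab is, its interior contains a $k$-fold tie.

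### C. Perturbed and lower-dimensional regions

**Example 3:** Minimize $\frac12\|\xi\|^2-\theta^T\xi$ over $\xi\ge0$, for $\theta\in[0,1]^n$. The solution is $\xi=\theta$, so $K=1$. After the perturbation of $y=-\theta$ to $-\theta+\eta$, all $2^n$ bases have full-dimensional regions, and the method of [7] visits them. All $2^n$ active sets are optimal at $\theta=0$, so the method of [8] visits them too.

## IV. The wall structure of the solution

For $y\in\operatorname{cone}(A)$, let $J(y)$ be the union of the supports of all solutions of $\mathrm{LCP}(y)$. By (5) this set is complementary. Averaging solutions gives a solution whose support is exactly $J(y)$.

**Lemma 2:** If $\mathrm{LCP}(y)$ and $\mathrm{LCP}(y')$ have solutions $x$ and $x'$ with the same support, then $J(y)=J(y')$.

*Proof:* Let $x''$ solve $\mathrm{LCP}(y')$ with support $J(y')$. For small $t>0$, the vector $x+t(x''-x')$ is nonnegative and has support $J(y')$. It therefore solves $\mathrm{LCP}(y)$, so $J(y')\subseteq J(y)$. The reverse inclusion follows by symmetry. ∎

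The next lemma is the central step. We write $\bar J:=\{\bar j\mid j\in J\}$.

**Lemma 3:** Let $J$ be complementary and let $B,B'$ be bases. Suppose some $u\in\mathbb{R}^n$ satisfies

$$x_i^B(u)>0\ \text{ for } i\in B\cap\bar J,\qquad x_i^{B'}(u)>0\ \text{ for } i\in B'\cap\bar J. \tag{6}$$

If $x:=x^B(y)$ and $x':=x^{B'}(y)$ are both nonnegative and supported in $J$, then $x=x'$.

*Proof:* Put $a:=x^B(u)$ and $a':=x^{B'}(u)$. Both vectors are nonnegative on $\bar J$. For $t\ge0$, the vector

$$d(t):=t(x-x')+a-a'$$

satisfies $Ad(t)=0$. For a pair $\{i,\bar i\}$ disjoint from $J$, the product $d_i(t)d_{\bar i}(t)$ is constant. For $j\in J$, the product $d_j(t)d_{\bar j}(t)$ is affine in $t$, with slope

$$(x_j-x_j')(a_{\bar j}-a'_{\bar j})=-x_ja'_{\bar j}-x'_ja_{\bar j}\le0 .$$

Here $x_ja_{\bar j}=x'_ja'_{\bar j}=0$ because $B$ and $B'$ are complementary.

No product increases with $t$, so the right-hand side of (2) is bounded below as $t\to\infty$. Hence every slope is zero. If $x_j>0$, it follows that $a'_{\bar j}=0$. By (6) we then have $\bar j\notin B'$, that is, $j\in B'$. Thus $x$ is supported in $B'$, and so $x=x'$. ∎

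**Theorem 2 (Walls):** Under Assumption 1, every inner facet $f$ of a region is contained in an $(s-1)$-dimensional polytope $W=W(f)\subseteq\Theta^*$, called its *wall*, with the following properties.

1. Every facet $f'$ of a region with $\dim(f'\cap W)=s-1$ has $W(f')=W$.
2. Fix a side of $\operatorname{aff}W$, and consider the facets with wall $W$ that belong to regions on this side. They cover $W$, and any two of them are disjoint or intersect in a common face.

*Proof:* Let $f$ be an inner facet of $R_B$, and let $h:=\operatorname{aff}f$. A nonnegative affine function on a polytope is either identically zero or positive on the relative interior. Hence $x^B(y(\theta))$ has constant support on $\operatorname{relint}f$. By Lemma 2, $J(y(\theta))$ is a constant set $J=J_f$ there.

The affine subspace $\{\theta\mid y(\theta)\in\operatorname{range}A_J\}$ contains $h$. It is therefore either $\mathbb{R}^s$ or $h$.

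*Case 1: the subspace is $\mathbb{R}^s$.* Define $W(f):=f$. It suffices to show that $f$ is also a facet of another region, since both properties then follow from the disjointness of interiors.

Take $p\in\operatorname{relint}f$. There is a solution with support exactly $J$ at $p$, and hence at every nearby parameter. By Lemma 2, $J(y(\theta))=J$ near $p$.

Since $p\in\operatorname{int}\Theta^*$, another region $R_{B'}$ contains $p$. Both regions have interior points near $p$. Hence the components of $x^B(y(\cdot))$ and $x^{B'}(y(\cdot))$ outside $J$ vanish identically. Both bases are selected, so (6) holds with $u=\eta$. By Lemma 3, the two solutions agree on $R_B\cap R_{B'}$. Consequently,

$$R_B\cap R_{B'}=\{\theta\in R_B\mid x_i^B(y(\theta))=0\ \text{ for all } i\in B\setminus B'\}. \tag{7}$$

The inclusion from right to left holds because a solution of $Ax=y$ supported in $B'$ equals $x^{B'}(y)$.

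The set (7) is a face of $R_B$, and by symmetry a face of $R_{B'}$. It is a proper face containing $p$, so it equals $f$.

*Case 2: the subspace is $h$.* Define

$$W(f):=\{\theta\in\Theta\mid y(\theta)\in\operatorname{cone}(A_J)\}. \tag{8}$$

Then $f\subseteq W\subseteq h\cap\Theta^*$.

Every $\theta\in\operatorname{relint}W$ is a convex combination, with positive weights, of a point of $\operatorname{relint}f$ and a point of $W$. It therefore has a solution with support exactly $J$. By Lemma 2,

$$J(y(\theta))=J\quad\text{for all }\theta\in\operatorname{relint}W. \tag{9}$$

If $\dim(f'\cap W)=s-1$, then $f'\subseteq h$ and the relative interiors of $f'$ and $W$ meet. Hence $J_{f'}=J$, which proves property 1.

No point of $\operatorname{relint}W$ is interior to a region. Otherwise, by (9), the solution on that region would be supported in $J$, and the whole region would lie in $h$.

Let $\nu$ be a normal of $h$ pointing to the chosen side. Take $p\in\operatorname{relint}W$ on no facet hyperplane other than $h$. Since $p\in\operatorname{int}\Theta^*$, some region contains $p+t\nu$ for all small $t\ge0$. The point $p$ is on its boundary, so this region has a facet in $h$ with $p$ in its relative interior. Such points $p$ are dense in $W$, which proves the covering claim.

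Finally, let $f_1$ and $f_2$ be facets with wall $W$ of regions $R_{B_1}$ and $R_{B_2}$ on the chosen side. For $k=1,2$, the solution $x^{B_k}(y(\cdot))$ is supported in $J$ on $f_k$. If $i\in B_k\cap\bar J$, then $x_i^{B_k}(y(\cdot))$ vanishes on $h$ and is nonnegative on the chosen side. So either $x_i^{B_k}(Q\nu)>0$, or the function vanishes identically and $x_i^{B_k}(\eta)>0$.

Thus (6) holds for $B_1,B_2$ with $u=Q\nu+t\eta$ and small $t>0$. By Lemma 3, the two solutions agree on $f_1\cap f_2$. As in (7),

$$f_1\cap f_2=\{\theta\in f_1\mid x_i^{B_1}(y(\theta))=0\ \text{ for all } i\in B_1\setminus B_2\}.$$

This set is empty or a face of $f_1$. The same argument applies to $f_2$. ∎

A failure of the facet-to-facet property is therefore always a mismatch between the subdivisions on the two sides of a wall. Each subdivision by itself is face to face.

## V. A new exploration strategy

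Theorem 2 suggests crossing each wall once and then moving along it. Let $f$ be an inner facet of a region $R$, and let $\nu$ be its normal pointing into $R$.

- The *crossing probe* of $(R,f)$ starts at a point of $\operatorname{relint}f$. Its directions are $s-1$ independent vectors parallel to $f$, followed by $-\nu$.
- The *sliding probe* of $(R,f,g)$, for a facet $g$ of $f$, starts at a point of $\operatorname{relint}g$. Its directions are $s-2$ independent vectors parallel to $g$, then a vector parallel to $f$ that leaves $f$ through $g$, and finally $\nu$.

Neither probe requires the wall to be computed.

**Algorithm 1** Exploration by crossing and sliding.

*Input:* Data satisfying Assumption 1.
*Output:* All regions with their bases.

```
1: Probe at an interior point of Θ*, and put the region in a queue.
2: while the queue is not empty do
3:    Remove a region R from the queue and output it.
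4:    for each inner facet f of R do
5:       Evaluate the crossing probe of (R,f).
6:       Evaluate the sliding probe of (R,f,g) for each facet g of f.
7:       Add each returned region not seen before to the queue.
8:    end for
9: end while
```

**Theorem 3 (Correctness and delay):** Under Assumption 1, Algorithm 1 outputs each region exactly once and solves at most $1+Km^2$ instances of (1). If each solver call counts as one step, its delay is polynomial in $L$.

*Proof:* Suppose that $R$ is found and that $R'$ is adjacent to it along a facet $f$ of $R$. Then $f$ is inner. Let $\mathcal F$ be the family of facets with wall $W=W(f)$ on the side opposite to $R$. Each member of $\mathcal F$ belongs to exactly one region on that side. By Theorem 2, $R'$ has a facet in $\mathcal F$.

Omitting the last term of a crossing or sliding probe gives a point of $\operatorname{aff}f$ that lies on no other facet hyperplane. The last term does not move this point across any other facet hyperplane. The crossing probe of $(R,f)$ therefore returns a region with a facet in $\mathcal F$.

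Now let $f_1,f_2\in\mathcal F$ belong to regions $R_1,R_2$, and suppose they share a face $g$ of dimension $s-2$. Without its last term, the sliding probe of $(R_1,f_1,g)$ lies in $\operatorname{relint}f_2$. Hence it returns $R_2$.

Since $W$ is convex, any two members of $\mathcal F$ are joined by a segment in $W$ that avoids all their faces of dimension below $s-2$, and those of the other members. By Theorem 2, consecutive members along the segment share a face of dimension $s-2$. So every region with a facet in $\mathcal F$ is found, including $R'$.

The same segment argument in $\Theta^*$ shows that the adjacency graph of the regions is connected. Hence all regions are found.

A region has at most $m$ facets, each with at most $m-1$ facets. It therefore causes at most $m^2$ probes. These faces and their relative interior points are computed by linear programming. Since $K\le2^n$, looking up a basis in a balanced search tree takes polynomial time. ∎

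In Example 1, the sliding probe of $R_4$ along $\theta_1=1$, past the point $(1,-1)$, finds the missing region.

**Remark 2:** The argument also solves the task of Procedure 2 in [1]. If $\Delta$ regions are adjacent to $R$ along $f$, they can be listed with at most $1+\Delta m$ solver calls. Cross $f$ once, slide only within $\operatorname{aff}f$, and keep only the regions adjacent to $R$. The segment in the proof can be taken inside $f$.

## VI. Exploration in polynomial space

To avoid storing the regions, we arrange them in a tree whose parent and children functions are computable. Two tools are needed: a way to compute walls, and a consistent way to choose rays.

### A. Computing a wall

**Lemma 4:** For $y\in\operatorname{cone}(A)$ of polynomial length, $J(y)$ can be computed in polynomial time with at most $2n$ solver calls. Hence so can a description of $W(f)$ as a projection of a polyhedron.

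*Proof:* Let $X:=\{x\ge0\mid Ax=y\}$, fix an index $j$, and let $e_j$ denote the $j$th unit vector.

Suppose first that $x_{\bar j}=0$ throughout $X$. We claim that $j\in J(y)$ if and only if some point of $X$ has $x_j=t>0$, which an LP decides. Necessity is clear. Conversely, given such a point, $\mathrm{LCP}(y-tA_j)$ has a solution $x'$ by Theorem 1. The vector $x'+te_j$ lies in $X$, so its component $\bar j$ is zero. It therefore solves $\mathrm{LCP}(y)$.

Otherwise $y-tA_{\bar j}\in\operatorname{cone}(A)$ for small $t>0$. Compute a solution $x'$ for this right-hand side. We claim that $j\in J(y)$ if and only if some $x\in X$ has $x_j>0$ and $\operatorname{supp}x\subseteq\operatorname{supp}x'$. This is again an LP, and any such $x$ solves $\mathrm{LCP}(y)$.

Conversely, let $j\in J(y)$. Some solution $x^*$ has $x^*_j\ge\gamma$, where $\gamma=2^{-\mathrm{poly}(L)}$ is independent of $t$. Apply (2) to $d=x'+te_{\bar j}-x^*$. All products are nonpositive, except possibly

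$$d_jd_{\bar j}=(x'_j-x^*_j)(x'_{\bar j}+t).$$

By (2) this product cannot be negative, so $x'_j\ge\gamma$. Therefore the LP

$$\min\{\tau\ge0\mid Ax=y-\tau A_{\bar j},\ x\ge0,\ x_j\ge\gamma,\ \operatorname{supp}x\subseteq\operatorname{supp}x'\}$$

has value at most $t$. Its length is bounded independently of $t$, so its value is zero if $t=2^{-\mathrm{poly}(L)}$ is small enough. This proves the claim.

Given $J_f$, a rank test distinguishes the two cases of Theorem 2, and the wall is $f$ or (8). ∎

### B. Canonical rays

Let $\mathcal D_\ell$ be the family of full-dimensional polyhedral cones in $\mathbb{R}^k$ defined by inequalities $a^Tu\ge0$ with integer $a$ and $\|a\|_\infty\le2^\ell$.

**Lemma 5:** One can assign to each $D\in\mathcal D_\ell$ a label $\varphi(D)$ from a totally ordered set, and a vector $u(D)$ determined by the label, such that:

1. $u(D)\in D$, and $a^Tu(D)\ne0$ for every nonzero integer $a$ with $\|a\|_\infty\le2^\ell$;
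2. if $u(D)\in D'$ and $D'\in\mathcal D_\ell$, then $\varphi(D')\le\varphi(D)$.

Both are computable in time polynomial in $k$, $\ell$ and the length of a description of $D$ as a projection of a polyhedron.

*Proof:* We choose vectors $u_1,\dots,u_k$ and coordinates $i_1,\dots,i_k$ successively. Put

$$D_j:=\big(D+\operatorname{span}(u_1,\dots,u_{j-1})\big)\cap E_j,$$

where $E_j$ is the subspace on which coordinates $i_1,\dots,i_{j-1}$ vanish. Let $u_j$ be the lexicographically least vector of $D_j$ with $\|u_j\|_\infty=1$. Let $i_j$ be its first coordinate of absolute value one.

The cone $D_{j+1}$ is the projection of $D_j$ along $u_j$ onto $E_{j+1}$. So each $D_j$ is full-dimensional in $E_j$, and the $u_j$ exist and are independent.

Adding the line through a point of a cone retains exactly the inequalities that are tight at that point. By induction,

$$D_j=\{u\in E_j\mid a^Tu\ge0\ \text{ for each inequality } a \text{ of } D \text{ with } a^Tu_1=\dots=a^Tu_{j-1}=0\}. \tag{10}$$

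The vector $u_j$ is a vertex of the intersection of $D_j$ with a facet of $[-1,1]^k$. By (10), its length is polynomial in $k$ and $\ell$, uniformly in $j$. It is found by solving at most $2k$ lexicographic LPs.

Define $\varphi(D):=(u_1,\dots,u_k)$, ordered lexicographically, and $u(D):=\sum_j\delta^ju_j$. Choose $\delta$, depending only on $k$ and $\ell$, so that $a^Tu(D)$ has the sign of the first nonzero $a^Tu_j$ for every $a$ in property 1. That property then follows from (10).

For property 2, suppose $u(D)\in D'$ and that the two labels agree in their first $j-1$ entries. The sign rule and (10) give $u_j\in D'_j$. So the $j$th entry of $\varphi(D')$ is lexicographically at most $u_j$. ∎

We apply the lemma to a family of full-dimensional polytopes with disjoint interiors and convex union. Choose a *center* $o$ in the interior of the union and on no facet hyperplane. For a polytope $P\not\ni o$ such that $D=\operatorname{cone}(P-o)$ is full-dimensional, put

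$$\varphi(P):=\varphi(D),\qquad \rho(P):=\{o+t\,u(D)\mid t\ge0\}.$$

Fix $\ell$ large enough for all cones that occur, and for the normals of all hyperplanes spanned by $o$ and a ridge of a member. In both applications below, $\ell=\mathrm{poly}(L)$ suffices.

By property 1, these rays avoid the affine hulls of all ridges. For a member $P\not\ni o$, the ray $\rho(P)$ thus enters $P$ through the relative interior of a facet. Call this the *entry facet* of $P$, and let $t(P)$ be the time of entry. The *key* of $P$ is $(\varphi(P),t(P))$, ordered lexicographically. Property 2 gives

$$\rho(P)\cap P'\neq\emptyset\ \Longrightarrow\ \varphi(P')\le\varphi(P), \tag{11}$$

and equal labels give the same ray.

### C. The search tree

**Theorem 4 (Output-linear time and polynomial space):** Under Assumption 1, all $K$ regions can be listed without repetition in time $K\cdot\mathrm{poly}(L)$ and working space $\mathrm{poly}(L)$. Here solving (1) for a right-hand side of polynomial length counts as one step.

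*Proof:* Fix a point $o\in\operatorname{int}\Theta^*$ of polynomial length on no facet hyperplane. Such a point is obtained from any probe at an interior point. The region containing $o$ will be the root. Call a facet $f$ of a region $R$ *visible* if $\operatorname{aff}f$ separates $o$ from $\operatorname{int}R$. Visible facets are inner, and entry facets are visible.

We use canonical rays at two levels. First, use the center $o$ for regions and walls. For a wall $W$, let $p_W$ be the point where $\rho(W)$ crosses $W$. It lies in $\operatorname{relint}W$ and on the affine hull of no ridge. Let $R(W)$ be the region that this ray occupies just before reaching $p_W$.

Second, the visible facets with wall $W$ subdivide $W$, by Theorem 2. For this subdivision use the center $p_W$. Coordinates in $\operatorname{aff}W$ are obtained by deleting the first coordinate in which its normal is nonzero.

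*The parent function.* The nodes of the tree are the regions and the pairs $(R,f)$ with $f$ a visible facet of $R$. There are at most $K(m+1)$ nodes. Parents are defined as follows, where $W=W(f)$.

- (a) The parent of a region $R$ other than the root is $(R,f)$, where $f$ is its entry facet.
- (b) If $p_W\notin f$, let $g$ be the entry facet of $f$ within $W$. The parent of $(R,f)$ is $(R',f')$, where $f'$ is the other visible facet with wall $W$ that contains $g$, and $R'$ is its region.
- (c) If $p_W\in f$, the parent of $(R,f)$ is $R(W)$.

In (b), $f'$ is the facet that the ray from $p_W$ occupies just before entering $f$. By Theorem 2, $f\cap f'=g$, and so the sliding probe of $(R,f,g)$ returns $R'$. In (c), a crossing probe at $p_W$ returns $R(W)$. By Lemmas 1, 4 and 5, every parent is computable in polynomially many steps.

*Every node leads to the root.* In (b), either $f'$ contains $p_W$, or it has a smaller key than $f$. This follows from (11), together with the earlier entry time when the labels agree. So rule (b) applies only finitely many times in succession.

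Starting from a region $R$ whose entry facet has wall $W$, we therefore reach $R(W)$. Suppose that $R(W)$ is not the root. The ray $\rho(R)$ meets $W$, and $\rho(W)$ meets $R(W)$. By (11),

$$\varphi(R(W))\le\varphi(W)\le\varphi(R).$$

If equality holds throughout, the three rays coincide. This ray enters $R$ at $p_W$, and it enters $R(W)$ earlier. In all cases $R(W)$ has a smaller key than $R$. Since there are finitely many regions, the root is reached.

*The children function.* A child of a region $R$ arises from rule (c). It is the visible pair containing $p_W$, for the wall $W$ of some inner facet of $R$. This gives at most $m$ candidates, each found by one probe.

A child of $(R,f)$ is either $R$ itself or a pair $(R',f')$ such that $f'$ shares a facet with $f$. In the second case $R'$ is returned by a sliding probe of $(R,f)$, and $f'=R'\cap\operatorname{aff}f$. This again gives at most $m$ candidates.

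In both cases we compute the parent of each candidate, keep the true children, remove duplicates, and sort them.

*Traversal.* We traverse the tree depth first by reverse search [11]. To leave a finished subtree, recompute the parent and its list of children. Move to the next child if there is one, and otherwise leave the parent in the same way. No stack or list of visited nodes is needed. Each edge is traversed twice, at polynomial cost each time. A region is output when its own node is entered from above, and the root is output at the start. ∎

**Corollary 1 (Convex pQPs):** Consider (3) or (4) with rational data, a polytope $\Theta$, and a full-dimensional set of feasible parameters. The $K$ regions of the lexicographic solution and their affine laws can be computed in $K\cdot\mathrm{poly}(L)$ bit operations and $\mathrm{poly}(L)$ working space. They can also be computed with polynomial delay.

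*Proof:* The matrix $M$ is positive semidefinite, so each solver call takes polynomial time by Theorem 1. Apply Theorems 4 and 3. ∎

## VII. Conclusion

The lexicographic solution of a sufficient pLCP can violate the facet-to-facet property only across convex walls, each side of which is subdivided face to face. This permits exploration at polynomial cost per full-dimensional region, given a solver for single instances, without artificial cuts or visits to collapsed regions. For convex pQPs the resulting bounds are unconditional.

The results concern exact arithmetic, and no numerical study is offered. Polynomial delay and polynomial space are obtained by two different algorithms. Whether one algorithm can have both remains open.
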